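# Short proofs of the regret bound for distributional dopamine exploration, with decaying or signed constant learning rates

Claude

*Autonomous unpublished manuscript*

An animal that learns from noisy rewards must keep trying uncertain actions without wasting trials on poor ones. Wang, Lynch and Halassa[1] proposed a cortico-basal ganglia circuit for this task. Each action has $M$ synapses, each synapse learns from its own reward prediction error[2], and a random $K$ of them are read out on every trial. Their main theorem says that, for suitable sparsity, initial weights and learning rates, the regret over $T$ trials and $A$ actions is at most $\sqrt{600AT\log(AT)}$. They outline a proof and leave the parameters unspecified. Our aim is a short and complete proof.

Their notation suggests constant learning rates, while their outline, in which estimates sharpen with experience, suggests decaying ones. We prove the bound under both readings, for rewards in $[0,1]$ and a known horizon $T$. With decaying rates, a few lines give regret at most $2\sqrt{AT}$ for every $K$ and $M$. With constant rates, which is the update rule exactly as printed, we obtain $20\sqrt{AT\log(AT)}$. This second result uses a large ensemble, $M\ge 2AT^3$, initial weights of both signs, and one negative rate among the $M$. We do not prove the bound for constant rates that all lie in $[0,1]$, or for constant rates in small ensembles.

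**Additional Details** The original outline bounds the expected number of pulls of each suboptimal arm by splitting into two cases and estimating each.[3] Our first proof instead bounds the collected reward on every sample path. It needs no gaps between arms, no bounds on pull counts, no union bound and no concentration for suboptimal arms. One maximal inequality for the best arm finishes it, and the result matches the $\Omega(\sqrt{AT})$ lower bound for $T\ge A\ge2$.[4]

The ingredients have precedents. Optimistic initial values are classical,[5] and Zhou, Li and Wang recently gave asymptotic regret envelopes for essentially the one-synapse rule by studying the minimum of each arm's score.[6] Exploration bonuses of order $1/n$ were studied by Simchi-Levi, Zheng and Zhu and by Lee and Oh. The latter already obtain $O(\sqrt{AT})$ regret for such an index, with the same two-term trade-off as in Theorem 1.[7] Reading off an arm's reward at its last pull comes from regret balancing.[8] Integrating the tail of the best arm's lowest index is familiar from the analysis of MOSS.[9] Our first proof combines these last two ideas and observes that random readout does not disturb them.

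The second proof is longer. It makes the circuit imitate an upper confidence bound algorithm on a known grid of batches.[10] We know of no earlier complete proof for constant rates.

**Model** The $\ell$-th pull of arm $a\in[A]$ yields a reward $r_{a\ell}\in[0,1]$. Rewards are independent, and those of arm $a$ are identically distributed with mean $\mu_a$. Write $S_a(n)=\sum_{\ell\le n}r_{a\ell}$, fix a best arm $*$, and put $\Delta_a=\mu_*-\mu_a$.

Arm $a$ has weights $v_{ai}$, $i\in[M]$, with initial values $\bar v_{ai}$. On each trial, every arm independently samples a uniform $K$-subset of its weights and averages them to get $\hat v_a$. An arm $\alpha$ that maximizes $\hat v_a$ is pulled, with ties broken by any rule that does not look into the future. Its reward $r$ updates all its weights by
$$v_{\alpha i}\leftarrow v_{\alpha i}+\eta_i(r-v_{\alpha i}).$$
Let $N_a$ be the number of pulls of arm $a$ in $T$ trials. Since each reward has conditional mean $\mu_\alpha$, the regret is
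$$R_T=\mathbb E\sum_a N_a\Delta_a=T\mu_*-\mathbb E\sum_a S_a(N_a).$$
Note that $R_T\le T$, and that $R_T=0$ if $A=1$. Logarithms are natural.

We use three standard facts.[11]

- *Hoeffding's lemma.* If $r\in[0,1]$ has mean $\mu$, then $\mathbb E e^{t(\mu-r)}\le e^{t^2/8}$ for all real $t$.
- *Hoeffding's inequality.* The average of $n$ independent copies of $r$ differs from $\mu$ by more than $x>0$ with probability at most $2e^{-2nx^2}$.
- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $y>0$ with probability at most $1/y$.

Intuitively, both proofs find a floor, close to $\mu_*$, that an arm must clear in order to keep being pulled. An arm can clear it for long only by earning rewards.

**Result** We begin with decaying rates.

**Theorem 1.** *Let $1\le K\le M$. Let synapse $i$ use the rate $1/(n+c_i)$ on the $n$-th pull of its arm, where $c_i\ge1$. Suppose that $b>0$ and $c_i+b\le c_i\bar v_{ai}\le B$ for all $a,i$. Then, for rewards in $[0,1]$,*
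$$R_T\le \frac{T}{8b}+AB.$$
*In particular, $c_i=1$ and $\bar v_{ai}=1+\sqrt{T/(8A)}$ give $R_T\le 2\sqrt{AT}$ and $R_T\le\sqrt{600AT\log(AT)}$.*

The floor here is the lowest value that a weight of the best arm can reach.

*Proof.* By induction, after $n$ pulls of arm $a$,
$$v_{ai}(n)=\frac{c_i\bar v_{ai}+S_a(n)}{c_i+n}.\tag{1}$$
This formula defines $v_{ai}(n)$ whether or not the arm is pulled $n$ times. Let
$$\lambda=\min_{i\in[M],\ 0\le n<T}v_{*i}(n)\ge0.$$
On every trial $\hat v_\alpha\ge\hat v_*\ge\lambda$, so some weight of the pulled arm is at least $\lambda$. At the last pull of arm $a$, this gives, for some $i$,
$$B+S_a(N_a)\ge c_i\bar v_{ai}+S_a(N_a-1)\ge\lambda(c_i+N_a-1)\ge\lambda N_a.$$
The outer inequality also holds when $N_a=0$. Summing over arms, the total reward is at least $\lambda T-AB$. Hence
$$R_T\le T\,\mathbb E(\mu_*-\lambda)+AB.\tag{2}$$

Fix $x>0$ and put $X_n=n(\mu_*-x)-S_*(n)$. If $\lambda<\mu_*-x$, then (1) gives $X_n>c_i(\bar v_{*i}-\mu_*+x)\ge b$ for some $n$ and $i$. By Hoeffding's lemma, $e^{8xX_n}$ is a supermartingale starting at $1$. Ville's inequality therefore gives $\mathbb P(\mu_*-\lambda>x)\le e^{-8bx}$. Integrating over $x$ yields $\mathbb E(\mu_*-\lambda)\le 1/(8b)$, and (2) gives the first claim.

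For the particular choice, take $b=\sqrt{T/(8A)}$ and $B=1+b$. Then $R_T\le\min\{T,\sqrt{AT/2}+A\}\le2\sqrt{AT}$. Finally, $4\le600\log(AT)$ whenever $A\ge2$. ∎

The synapses may all be different. For example, if $b=\sqrt{T/A}\ge1$, then any $c_i\in[b,2b]$ and $\bar v_{ai}\in[2,3]$ give $R_T\le7\sqrt{AT}$.

Next, we hold the rates constant.

**Theorem 2.** *Let $M\ge2AT^3$ and $K=M-1$. There are real initial weights $\bar v_{ai}$ and constant rates $\eta_i\in(-1,1)$, at most one of them negative, that depend only on $A,T,M$ and give*
$$R_T\le20\sqrt{AT\log(AT)}\le\sqrt{600AT\log(AT)}$$
*for all reward distributions on $[0,1]$.*

A small constant rate sums rewards but does not divide by their number. We let the omitted synapse select a divisor, and make each comparison wait until the right divisors come up. Arm 1 is pulled during the wait, and its slowly falling score is the floor. The weights are very large, and the construction is not meant as a biological proposal.

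*Proof.* Put $L=\log(AT)$ and $\varepsilon=\sqrt{AL/T}$. The target is $20\varepsilon T$, so we may assume $A\ge2$ and $\varepsilon<1/20$. Then $T>400AL$, $L>7$ and $\varepsilon T=AL/\varepsilon>140A$.

*Step 1: gates and bids.* Choose the integer $m$ with $2^{m-1}<\log(1/\varepsilon)\le2^m$. Then $2m\le2^m\le L$ and $m^3\le4\cdot2^m\le4L$. Let $s_1=2A$ and $s_a=1$ for $a\ne1$, and define
$$\varepsilon_j=\varepsilon^{1-2^{-j}}\quad(0\le j\le m),\qquad n_{aj}=s_a\lceil L/\varepsilon_j^2\rceil\quad(1\le j\le m),\qquad \gamma=\frac1{n_{11}}\le\frac{\varepsilon}{2AL}.$$
Call $n_{a1},\dots,n_{am}$ the *gates* of arm $a$. For $j<m$ we have $\varepsilon_{j+1}^2=\varepsilon\varepsilon_j$ and $\varepsilon_j^2/\varepsilon_{j+1}^2>e$. Hence
$$\varepsilon_0=1,\qquad\varepsilon_m\le e\varepsilon,\qquad \varepsilon_jn_{a,j+1}\le s_a(L/\varepsilon+1),\qquad n_{a,j+1}>2n_{aj}.\tag{3}$$

Let $n$ denote an arm's current number of pulls. Arm 1 is *bidding* while $n\le n_{1m}$. Any other arm is bidding when $n$ is one of its gates. An arm that is not bidding is *running*. A bidding arm's *current gate* is its least gate $n_{aj}\ge n$, and its *bid* is
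$$\beta_a=\frac{S_a(n)}{n_{aj}}+\varepsilon_j+\gamma(n_{aj}-n).$$

*Step 2: the parameters.* Split $[M]$ into $2m$ equal groups and a remainder of between $T$ and $2T$ *clock* synapses. Assign one group to each gate of arm 1, and one to each of the $m$ gates that the other arms share.

Each readout omits exactly one synapse. The probability that a clock synapse is ever omitted is at most $AT\cdot2T/M\le1/T$. We condition on this never happening, at a cost of at most $1$ in regret. The omitted groups are then uniform, and independent of each other and of the rewards. Call a bidding arm *tuned* if it omits a synapse from the group of its current gate. This has probability $1/(2m)$.

We choose $\tau>0$ and the parameters so that the *scores* $K\hat v_a/\tau$ have three properties.

- **(a)** A tuned arm scores within $\gamma/2$ of its bid.
- **(b)** Among bidding arms, arm 1 is strictly highest if it is untuned, and any other untuned arm is strictly below arm 1.
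- **(c)** Every running arm scores strictly above every bidding arm.

Set $\eta_i=\tau\theta_i$, where $\theta_i=1-1/d$ in the group of a gate $d$. Give the clock synapses distinct values $\theta_i$, all positive but one, such that $\sum_{i\in[M]}\theta_i=1$. After $n<T$ pulls,
$$v_{ai}=(1-\eta_i)^n\bar v_{ai}+\eta_i\sum_{\ell\le n}(1-\eta_i)^{n-\ell}r_{a\ell}=(1-\eta_i)^n\bar v_{ai}+\tau\theta_iS_a(n)+O(\tau^2).$$
So if arm $a$ omits a synapse $i$ from the group of gate $d$, its score is
$$C_a(n)-\frac{(1-\eta_i)^n\bar v_{ai}}{\tau}+\frac{S_a(n)}d+O(\tau),\qquad C_a(n)=\sum_{h\in[M]}\frac{(1-\eta_h)^n\bar v_{ah}}\tau.\tag{4}$$
The error is uniform in the rewards and does not involve the initial weights. Fix $\tau$ so small that the error is at most $\gamma/2$ and all $|\eta_i|<1$. There are at least $T$ distinct clock rates, and Vandermonde matrices with distinct nodes are invertible. Thus, whatever the other weights are, the clock weights can make $C_a$ any function on $\{0,\dots,T-1\}$.

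Fix an arm $a$. Give all synapses of a group the initial weight $-\tau u$ if $a=1$, and $+\tau u$ otherwise, where $u>0$ depends on the arm and the group. The second term of (4) is then $+g(n)$ for arm 1 and $-g(n)$ for the other arms, where $g(n)=u(1-\eta_i)^n$.

Let $g_j$ be this function for the group of gate $n_{aj}$. Since $g_{j+1}$ decays faster than $g_j$, we can choose the values $u$ successively so that these two functions cross at $n_{aj}+\frac12$. Give the remaining $m$ groups sufficiently large $u$. At every bidding count, the group of the current gate now has strictly the smallest $g(n)$.

At bidding counts, choose $C_a(n)$ so that the first two terms of (4) sum to $\varepsilon_j+\gamma(n_{aj}-n)$ when the arm is tuned. This gives (a). When the arm is untuned, their sum is strictly higher for arm 1 and strictly lower for the others. Scale all the $u$ by a large common factor, readjusting $C_a$. These differences then dominate the bids and the terms $S_a(n)/d$, which gives (b). Finally, take $C_a(n)$ large enough at running counts to give (c).

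*Step 3: the regret.* Call a trial *open* if no arm is running and some arm bids more than $\beta_1+\gamma$. This is determined by the past. On an open trial, that arm and arm 1 are both tuned with probability $1/(2m)^2$. In that case arm 1 loses by (a), so another arm is pulled at one of its gates. Such pulls occur at most $Am$ times in all. The number $Z$ of open trials therefore satisfies
$$\mathbb EZ\le4Am^3\le16AL.\tag{5}$$

By Hoeffding's inequality, outside an event of probability $2Am\,e^{-2L}\le1/T$,
$$|S_a(n_{aj})/n_{aj}-\mu_a|\le\varepsilon_j\quad\text{for all }a,j.$$
Assume these inequalities, at a further cost of at most $1$. A bid made at the gate $n_{aj}$ then lies in $[\mu_a,\mu_a+2\varepsilon_j]$. Before a gate, arm 1 bids at least what it would bid at that gate, because $\gamma\ge1/n_{1j}$. So every bid is at least the mean of its arm.

By (c), it follows that a trial is open whenever arm 1 is pulled while bidding below $\mu_*-\gamma$. The bid of arm 1 starts above $1$. Each pull after which it is still bidding either lowers the bid by at most $\gamma$, or passes a gate and, by (3), resets it to at least $1$. Hence, throughout,
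$$\beta_1\ge\mu_*-(Z+2)\gamma.$$

If an arm $a\neq1$ is pulled at a gate, then by (b) and (c) both it and arm 1 are bidding and tuned. So $\beta_a\ge\beta_1-\gamma$ by (a). Consequently any arm, including arm 1, that is pulled at its $j$-th gate has
$$\Delta_a\le2\varepsilon_j+(Z+3)\gamma.\tag{6}$$

For each arm, let $j$ be the number of gates at which it is pulled. Then (6) holds, trivially so if $j=0$. If $j<m$, then $N_a\le n_{a,j+1}$, and (3) gives $\varepsilon_jN_a\le s_a(L/\varepsilon+1)$. If $j=m$, then $\varepsilon_jN_a\le e\varepsilon N_a$. Since $\sum_as_a\le3A$,
$$\sum_aN_a\Delta_a\le6A(L/\varepsilon+1)+2e\varepsilon T+(Z+3)\gamma T.$$
Take expectations, use (5), and add the costs of the two discarded events:
$$R_T\le\Big(6+2e+8+\frac{3}{2AL}\Big)\varepsilon T+6A+2\le20\,\varepsilon T.$$
The last step uses $AL>14$ and $\varepsilon T>140A$. ∎

---

[1] Wang, Lynch and Halassa, "The contribution of distributional activities of dopamine in the exploration" (2023), Theorem 1.

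[2] Dabney et al., "A distributional code for value in dopamine-based reinforcement learning" (2020).

[3] The circuit is developed further in Wang, Lynch and Halassa, "The neural basis for uncertainty processing in hierarchical decision making", *Nature Communications* 16, 9096 (2025). As we recall it, that article uses rates that decay with the number of pulls. We could not consult its full text, so our comparison is with the 2023 outline.

[4] Auer et al., "Gambling in a rigged casino: The adversarial multi-armed bandit problem" (1995).

[5] Sutton and Barto, *Reinforcement Learning: An Introduction* (2018), Section 2.6.

[6] Zhou, Li and Wang, "The Greedy Advantage in Finite-Horizon Bandits", arXiv:2607.29375 (2026).

[7] Simchi-Levi, Zheng and Zhu, "A Simple and Optimal Policy Design with Safety against Heavy-Tailed Risk for Stochastic Bandits", arXiv:2206.02969 (2022); Lee and Oh, "Unified Framework of Distributional Regret in Multi-Armed Bandits and Reinforcement Learning", arXiv:2605.05102 (2026).

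[8] Abbasi-Yadkori, Pacchiano and Phan, "Regret Balancing for Bandit and RL Model Selection", arXiv:2006.05491 (2020), Theorem 2.1.

[9] Audibert and Bubeck, "Minimax policies for adversarial and stochastic bandits" (2009); Lattimore and Szepesvári, *Bandit Algorithms* (2020), Chapter 9. The running minimum of an index also appears in Weber, "On the Gittins index for multiarmed bandits" (1992).

[10] Auer, Cesa-Bianchi and Fischer, "Finite-time analysis of the multiarmed bandit problem" (2002); Cesa-Bianchi, Dekel and Shamir, "Online learning with switching costs and other adaptive adversaries" (2013); Perchet et al., "Batched bandit problems" (2016).

[11] Hoeffding, "Probability inequalities for sums of bounded random variables" (1963); Ville, *Étude critique de la notion de collectif* (1939).
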